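\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{How Noisy Must Refinement Be?\\ Tight Hardness of Reliable Predictor Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang showed that a calibrated predictor can be refined in polynomial time, using other calibrated predictors and no labels, provided that the output may randomize. They also showed that requiring a deterministic output makes the task $\NP$-hard. We determine how much of the noise an efficient algorithm can remove in the worst case.

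For a refinement of a deterministic target, let $\gamma$ be the fraction of the target's Brier loss that it removes. Let its \emph{reliability} $\rho$ be the correlation between the corrections returned by two independent queries on the same feature. Deterministic refinements have $\rho=1$, and calibration alone forces $\rho\ge\gamma$. We prove that, with $n$ features and an unrestricted number of inputs, it is $\NP$-hard to find a constructible refinement with positive gain and $\rho>\gamma+C/\log n$. This holds even if all inputs are deterministic with two signals and some optimal refinement is deterministic. The optimal $\gamma$ can be placed near any prescribed value in $(0,1)$, and the constant $C$ depends on this choice. The order $1/\log n$ is tight. Whenever some deterministic refinement has gain bounded away from $0$ and $\gamma$ bounded away from $1$, a randomized polynomial-time algorithm attains near-optimal gain with $\rho\ge\gamma+\Omega(1/\log n)$. For refinements of constant gain, the hardness persists, with slack $O(1/\log(1/\eps))$, if a small constant calibration error $\eps$ is allowed under each label distribution consistent with the inputs.
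\end{abstract}

\section{Introduction}

\emph{Predictor refinement}, introduced by \citet{TZa}, is the task of improving one calibrated predictor with the help of others. The aggregator sees the feature distribution and the input predictors, but no labels. Its output must retain the information in the target predictor, and the inputs alone must certify that the output is calibrated. Tang and Zhang solve this task in polynomial time when the output may randomize. They prove that it is $\NP$-hard, for an unrestricted number of inputs, when the output must be deterministic.

One reason to want a deterministic predictor is that the same user should keep receiving the same prediction. A predictor with very little noise would serve this purpose almost as well, and the known hardness results do not exclude finding one. The following example shows how wide the range of noise can be.

\xhdr{Example: querying the same user twice}
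A platform predicts the base click rate $0.5$ for everyone. Each of $r$ partners holds a binary signal that agrees with the click outcome with probability $0.6$, independently given the outcome. A user's feature is the list of these $r$ signals. Consider two refinements.
\begin{itemize}
\item The platform always forwards the prediction of Partner 1.
\item On each query, the platform forwards the prediction of a uniformly random partner.
\end{itemize}
Both are calibrated, both correct the old prediction by $\pm0.1$, and both remove $4\%$ of the Brier loss. Now query one user twice. Under the first refinement the two corrections are equal. Under the second their correlation is $0.04+0.96/r$. So for large $r$, about $96\%$ of the variance of the correction comes from the platform's own coin flips.

The limiting correlation $0.04$ equals the fraction of the loss removed, and no calibrated refinement with this gain can have a smaller one. In this example the noiseless option is easy to spot. We ask what happens in general:
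\begin{quote}
Suppose that a best possible refinement is deterministic. How close to noiseless can a useful refinement be, if it has to be found in polynomial time?
\end{quote}

\subsection{Setting the Stage}

\xhdr{Gain and reliability}
Fix a deterministic target predictor. The \emph{correction} made by a refinement is the new prediction minus the old one. The \emph{gain} $G$ is the decrease in Brier loss, and the \emph{relative gain} $\gamma$ is $G$ divided by the target's Brier loss. The \emph{reliability} $\rho$ is the correlation between the corrections from two independent queries on the same random feature. Thus $1-\rho$ is the share of the correction's variance that is due to internal randomness.

\xhdr{The reliability that comes for free}
A correction that helps to predict the label must depend on the feature, since the coin flips know nothing about the label. Quantitatively, every calibrated refinement has $\rho\ge\gamma$ (Lemma~\ref{lem:identity}). This is a form of the classical attenuation inequality of \citet{Sp}. An algorithm has done something about noise only to the extent that $\rho$ exceeds $\gamma$.

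\subsection{Results and Techniques}

\xhdr{Hardness of reliable refinement}
Our main result is that, in the worst case, efficient algorithms can do almost nothing about noise. Here and below, $n$ is the number of features.

\begin{theorem}[informal; see Theorem~\ref{thm:hard}]
Fix a rational $\theta\in(0,1)$. Consider instances with uniform features and any number of deterministic two-signal inputs, in which some optimal refinement is deterministic and has relative gain $\theta^2-o(1)$. For a constant $C=C(\theta)$, it is $\NP$-hard to find a constructible refinement with positive gain and $\rho>\gamma+C/\log n$.
\end{theorem}

For example, take $\theta=0.1$. A noiseless refinement then removes about $1\%$ of the loss. Yet unless $\mathsf P=\NP$, no efficient algorithm can guarantee a useful correction whose noise share is below $99\%-o(1)$. Settling for less gain does not help, because the bound on $\rho$ decreases with $\gamma$. The lower bound also survives a small constant calibration error (Theorem~\ref{thm:robust}).

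The reduction hides the choice of a partner inside a constraint satisfaction problem. Each constraint gets a block of users, and each way of satisfying it gets a partner whose signal has correlation about $\theta$ with the label. Choosing one partner per block gives a noiseless refinement, and averaging over many gives a noisy one. A small population of extra features makes it impossible to concentrate on few partners unless the choices are consistent across blocks. The technical difficulty is to enforce this with only polynomially many features. Constructibility allows \emph{signed} combinations of the inputs, so inconsistent choices can cancel each other in the usual consistency checks. We prevent this with tests that read the largest coefficients of several blocks at once, each with the correct sign.

\xhdr{A matching algorithm}
The remaining slack of order $1/\log n$ can be attained.

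\begin{theorem}[informal; see Theorem~\ref{thm:alg}]
Let the target be deterministic and the other inputs arbitrary. Suppose that some deterministic constructible refinement has gain bounded away from $0$ and relative gain bounded away from $1$. Then a randomized polynomial-time algorithm finds a constructible refinement whose gain is within any fixed additive error of optimal, and for which $\rho\ge\gamma+\Omega(1/\log n)$.
\end{theorem}

On the instances of the first theorem, the best value of $\rho-\gamma$ that can be guaranteed efficiently is therefore $\Theta(1/\log n)$, unless $\NP=\mathsf{RP}$. Without a time limit it is $1-\theta^2+o(1)$ at the deterministic optimum.

\subsection{Further Related Work}

The model is due to \citet{TZa}. In a companion paper, \citet{TZb} compare predictors by the Blackwell order. There they give an additive approximation scheme for regular proper losses with randomized outputs, and rule out a multiplicative approximation scheme for the Brier loss with deterministic outputs unless $\mathsf P=\NP$. The lower bounds of both papers concern exactly deterministic outputs, whereas ours applies to all randomized outputs. The first step of our algorithm adapts their linear program.

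When labeled samples are available, the cost of determinism has been studied as a question of sample complexity. \citet{NR} show that deterministic predictors attain the optimal rate for multicalibration. \citet{LNR} separate the deterministic and randomized rates for calibrated multiaccuracy. Our obstruction is computational and arises without samples.

Our proofs are related to maximizing a Euclidean norm over a symmetric polytope. We use the logarithmic approximation of \citet{NRT}. Hardness results for this problem and for the related width problem appear in \citet{Br} and \citet{VVYZ}. We need a logarithmic gap with additional structure: the intended solution must give every test the value $\pm1$, and its blocks must have a common sum. We derive this (Lemma~\ref{lem:tests}) from the low-error PCP of \citet{DFKRS}. Spending $2^{O(R)}$ tests to obtain a gap of $R$ follows the pattern of set cover hardness \citep{Fe}. We also borrow the hashed signed sums of \citet{CCF}, and the split of a Rademacher sum into large and small coefficients from \citet{MS}.

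\section{Preliminaries}

A feature $X$ is drawn from a distribution $\lambda$ with full support on $n\ge2$ features. The label $Y\in\{0,1\}$ has unknown conditional mean $q(X)$. We identify a vector $v\in\R^n$ with the random variable $v(X)$. Logarithms are in base two, and all input numbers are rational.

A \emph{predictor} $g$ consists of finitely many nonzero vectors $v_s\ge0$ with $\sum_sv_s=\one$, together with predictions $p_s\in[0,1]$. Given $X=x$, it draws a signal $S$ with $\Pr[S=s]=v_s(x)$, independently of $Y$, and reports $P_g=p_S$. It is \emph{calibrated} if $p_s=\E[v_sY]/\E[v_s]$ for every $s$. It is \emph{deterministic} if every $v_s$ is the indicator of a set, called a \emph{cell}.

An instance consists of $\lambda$ and calibrated input predictors $f_1,\dots,f_k$. The \emph{target} $f=f_1$ is deterministic throughout. Let $V$ be the span of all input signal vectors. For $v\in V$, the number $\E[vY]$ can be computed from the inputs by linear algebra.

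\begin{definition}[Constructible refinement]
A \emph{refinement} of $f$ is a predictor each of whose signal vectors is supported in a single cell of $f$. It is \emph{constructible} if it is calibrated and its signal vectors lie in $V$.
\end{definition}

This is the notion of \citet{TZa}, with non-strict dominance. Indeed, suppose that $f$ is a garbling of $g$, so that $\one_A=\sum_sH(A\mid s)v_s$ for each cell $A$ and some stochastic kernel $H$. Then $H(A\mid s)>0$ forces $v_s$ to be supported in $A$. The converse is immediate.

\xhdr{Gain and reliability}
Write $\bar Y=Y-P_f$, and assume that the target's Brier loss $L=\E[\bar Y^2]$ is positive. For a refinement $g$, let $\Delta=P_g-P_f$. This is a function $\Delta_S$ of the signal. Let $\Delta'$ be a second correction, drawn independently given $X$. Define
\[
G(g)=\E[\Delta^2],\qquad \gamma(g)=\frac{G(g)}{L},\qquad \rho(g)=\frac{\E[\Delta\Delta']}{G(g)},
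\]
where $\rho(g)$ is defined only if $G(g)>0$. Let $G^\star$ be the supremum of $G$ over constructible refinements. The \emph{mean correction} of $g$ is the vector
\[
m_g=\E[\Delta\mid X]=\sum\nolimits_s\Delta_sv_s .
\]
We measure how far a vector is from a multiple of the residual $\bar Y$ by the seminorm $D$, where
\[
D(v)^2=\min_{t\in\R}\E[(v-t\bar Y)^2]=\E[v^2]-\frac{\E[v\bar Y]^2}{L}.
\]
On $V$, the quadratic form $D^2$ can be computed from the inputs.

\begin{lemma}\label{lem:identity}
Every constructible refinement $g$ has Brier loss $L-G(g)$ and satisfies $\E[m_g]=0$. If $G(g)>0$, then
\[
G(g)\bigl(\rho(g)-\gamma(g)\bigr)=D(m_g)^2 .
\]
In particular, $\rho(g)\ge\gamma(g)$.
\end{lemma}

\begin{proof}
Calibration gives $\E[\bar Y\mid S]=\Delta$. Hence $\E[\Delta]=0$, $\E[\Delta\bar Y]=G$ and $\E[(\bar Y-\Delta)^2]=L-G$. By conditional independence given $X$, we have $\E[m_g\bar Y]=\E[\Delta\bar Y]=G$ and $\E[m_g^2]=\E[\Delta\Delta']=G\rho$. Substitute these into the formula for $D^2$.
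\end{proof}

\section{Hardness of Reliable Refinement}\label{sec:hard}

Call an instance \emph{simple} if $\lambda$ is uniform, every input predictor is deterministic with two signals, and $L\ge1/5$. The number of inputs is not restricted.

\begin{theorem}\label{thm:hard}
For every rational $\theta\in(0,1)$ there are a constant $C$ and a polynomial-time reduction from \textsc{3Sat} to simple instances with the following properties. The number $n$ of features is at least the size of the formula, and every constructible refinement has $\gamma\le\theta^2$. Moreover:
\begin{enumerate}
\item[(i)] If the formula is satisfiable, then some deterministic constructible refinement $g^\star$ has $G(g^\star)=G^\star$ and $\gamma(g^\star)\ge\theta^2-C/\log n$.
\item[(ii)] If the formula is unsatisfiable, then every constructible refinement $g$ with $G(g)>0$ has $\rho(g)\le\gamma(g)+C/\log n$.
\end{enumerate}
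\end{theorem}

\begin{corollary}\label{cor:search}
Fix $\theta$ and $C$ as above. Consider simple instances in which $G^\star$ is attained by a deterministic constructible refinement with relative gain in $[\theta^2/2,\theta^2]$. Unless $\mathsf P=\NP$, no polynomial-time algorithm finds, on all sufficiently large such instances, a constructible refinement with $G>0$ and $\rho>\gamma+C/\log n$. Unless $\NP=\mathsf{RP}$, no randomized polynomial-time algorithm does so with probability $2/3$.
\end{corollary}

\begin{proof}
Run the algorithm on the output of the reduction. Accept if it returns a constructible refinement satisfying both inequalities, which can be checked in polynomial time. By (i), large satisfiable formulas are accepted. By (ii), unsatisfiable formulas never are.
\end{proof}

The proof of Theorem~\ref{thm:hard} has three parts. Lemma~\ref{lem:tests} turns a constraint system into linear tests that, in the unsatisfiable case, only vectors of small norm can pass. Lemmas~\ref{lem:span} and~\ref{lem:complete} realize these vectors as constructible signals. Lemma~\ref{lem:flat} shows that small norm forces the mean correction to be close to a multiple of $\bar Y$.

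\subsection{Linear Tests for Constraint Systems}

A \emph{constraint system} of arity $d$ over an alphabet $\Sigma$ has a finite set $U$ of constraints. Each $u\in U$ has a list of $d$ distinct variables and a set $\Sigma_u\subseteq\Sigma^d$ of accepted tuples. The \emph{value} of the system is the largest fraction of constraints satisfied by one assignment. We use two published results.

\begin{theorem}\label{thm:pcp}
There are polynomial-time reductions from \textsc{3Sat} to constraint systems that map satisfiable formulas to value $1$ and unsatisfiable formulas to value at most $\delta$, with either of the following sets of parameters.
\begin{enumerate}
\item[(a)] The arity is an absolute constant, $\delta=2^{-\sqrt{\log N}}$ for formulas of size $N$, and $|\Sigma|\le(1/\delta)^{O(1)}$ (\citealp{DFKRS}; see \citealp[Theorem 1.5]{DHK}).
\item[(b)] The arity is $2$ and $\delta\in(0,1/2)$ is any fixed constant. Every $\Sigma_u$ is nonempty. Both $|\Sigma|$ and the number of constraints containing any one variable are at most $(1/\delta)^{O(1)}$ \citep{Raz,Fe}.
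\end{enumerate}
\end{theorem}

We consider real vectors $z=(z_u)_{u\in U}$ with blocks $z_u\in\R^{\Sigma_u}$. A satisfying assignment is \emph{encoded} by letting each $z_u$ be the indicator of the tuple assigned to $u$. A \emph{test} is a linear form $T(z)$ with coefficients in $\{-1,0,1\}$. It comes with a nonempty \emph{scope}, a subset of $U$ outside which its coefficients vanish. Given a family of tests, call $u$ \emph{clean} for $z$ if $|T(z)|\le1$ for every test whose scope contains $u$.

\begin{lemma}\label{lem:tests}
Fix $d$. Given a constraint system of arity $d$ and a power of two $R\ge32$, one can build in time $\mathrm{poly}(|U|,|\Sigma|,2^R)$ a multiset of at least $2^R$ tests, with scopes of size at most $R$, such that:
\begin{enumerate}
\item[(i)] For every $u$, the form $\sum_{a}z_u(a)$ is a test with scope $\{u\}$.
\item[(ii)] Every test takes the value $1$ or $-1$ on the encoding of any satisfying assignment.
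\item[(iii)] If the value of the system is at most $\delta_R=R^{-1}(dR^9)^{-d}$, then every $z$ satisfies
\[
\frac1{|U|}\sum_{u\text{ clean for }z}\|z_u\|_2^2\le\frac{86d^2}{R}.
\]
\item[(iv)] If each variable occurs in at most $K_0$ constraints, then each constraint lies in the scope of at most $\mathrm{poly}(K_0,|\Sigma|,2^R)$ tests.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tests}.

\subsection{$\NP$-Hardness for Exactly Calibrated Outputs}\label{sec:exact}

Fix $\theta$, a constraint system, a power of two $R\ge32$, and the tests of Lemma~\ref{lem:tests}.

\xhdr{Biased signs}
We need a multiset $\Omega\subseteq\{\pm1\}^{\Sigma^d}$ on which the coordinates are pairwise independent with mean $\theta$. Write $(1+\theta)/2=n_1/n_2$ with positive integers $n_1,n_2$. Give the tuples $a\in\Sigma^d$ distinct binary names of length $\lceil d\log|\Sigma|\rceil$. For independent uniform residues $\zeta_0,\zeta_1,\dots$ modulo $n_2$, let $\omega_a=1$ exactly when
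\[
\Bigl(\zeta_0+\sum\nolimits_{j\ge1}\zeta_j\,\mathrm{bit}_j(a)\Bigr)\bmod n_2<n_1 .
\]
For two distinct names these residues are independent and uniform. So $\Omega$ has the required properties, and $|\Omega|\le\mathrm{poly}(|\Sigma|)$.

\xhdr{Features and labels}
A \emph{row} is one of the following linear forms in $z$. The \emph{test rows} are $T$ and $-T$, for every test $T$. The \emph{ordinary rows} are the forms $\sum_{a\in\Sigma_u}\omega_az_u(a)$, for $u\in U$ and $\omega\in\Omega$, each repeated $M$ times. The features form two sets.
\begin{itemize}
\item The set $A$ has a feature $(F,y)$ for every row $F$ and sign $y\in\{\pm1\}$, with $q(F,y)=\frac12+\frac12(1-\frac1R)y$. The feature is \emph{ordinary} if its row is.
\item The set $B$ has features $\mathrm{zero}_u$ and $\mathrm{sum}_u$ for every $u\in U$, and a feature $\mathrm{neg}_e$ for every coordinate $e=(u,a)$ of $z$. On $B$ we set $q=1/3$.
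\end{itemize}
The distribution $\lambda$ is uniform. We take $M$ to be the least positive integer for which the ordinary features have mass at least $1-1/R$. If there are $n_0$ other features, then
\begin{equation}\label{eq:size}
n\le Rn_0+2|U||\Omega| .
\end{equation}

\xhdr{Input predictors}
The target has cells $A$ and $B$, with predictions $1/2$ and $1/3$. Hence $1/5\le\lambda(A)/4\le L\le1/4$. Every other input reports whether the feature belongs to one of the following sets, and makes the calibrated predictions. For a coordinate $e=(u,a)$, let $F_e$ be its coefficient in the row $F$, and put
\begin{align*}
H_e^+&=\{(F,y):yF_e=1\}\cup\{\mathrm{neg}_e,\mathrm{sum}_u\},\\
H_e^-&=\{(F,y):yF_e=-1\}\cup\{\mathrm{neg}_e\},\\
H_0&=\{\mathrm{sum}_u:u\in U\}.
\end{align*}
The instance is simple. Let $W$ be the space of vectors in $V$ that vanish on $B$.

\begin{lemma}\label{lem:span}
A vector $v$ that vanishes on $B$ lies in $W$ if and only if there are $b,c\in\R$ and $z$ with
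\begin{equation}\label{eq:form}
v(F,y)=b+yF(z)\ \text{ on }A,\qquad \sum\nolimits_az_u(a)=c\ \text{ for every }u\in U.
\end{equation}
In that case $b=\E[v\mid A]$. If also $v\ge0$, then $v\le2b$ and $|c|\le b$.
\end{lemma}

\begin{proof}
The space $V$ consists of the vectors
\begin{equation}\label{eq:general}
v=b\one_A+t\one_B-c\one_{H_0}+\sum\nolimits_e\bigl(z_e\one_{H_e^+}+z'_e\one_{H_e^-}\bigr).
\end{equation}
The values of $v$ at $\mathrm{zero}_u$, $\mathrm{neg}_e$ and $\mathrm{sum}_u$ are $t$, $t+z_e+z'_e$ and $t-c+\sum_az_u(a)$. These all vanish exactly when $t=0$, $z'=-z$, and every block of $z$ sums to $c$. This gives~\eqref{eq:form}, and averaging over $y$ gives $b=\E[v\mid A]$. If $v\ge0$, then $|F(z)|\le b$ for every row, because both signs $y$ occur. So $v\le2b$, and Lemma~\ref{lem:tests}(i) gives $|c|\le b$.
\end{proof}

\begin{lemma}\label{lem:complete}
Every constructible refinement has $\gamma\le\theta^2$. If the constraint system is satisfiable, then a deterministic constructible refinement attains $G^\star$ and has $\gamma\ge\theta^2-5/R$.
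\end{lemma}

\begin{proof}
Let $\alpha\ge1-1/R$ be the fraction of rows that are ordinary, and put $\tau=(1-1/R)\alpha\theta$. Take $v$ as in~\eqref{eq:form}. The test rows cancel in pairs, and the ordinary rows have average value $\theta c$. Hence $\E[v\bar Y\mid A]=\tau c/2$.

A signal supported in $A$ therefore has correction $\tau c/(2b)$, which is at most $\tau/2$ in absolute value. A signal supported in $B$ has correction $0$. Thus every constructible refinement has $G\le\lambda(A)\tau^2/4$, and so $\gamma\le\tau^2\le\theta^2$.

Now let $z$ encode a satisfying assignment, so that $c=1$. Every row has value $\pm1$ at $z$. So the vector $v^\star\in W$ given by $v^\star(F,y)=yF(z)$ takes values $\pm1$ on $A$. The signal vectors $(\one_A+v^\star)/2$, $(\one_A-v^\star)/2$ and $\one_B$ define a deterministic constructible refinement. Its corrections on $A$ are $\pm\tau/2$, so it attains the bound on $G$. Its relative gain is at least $\lambda(A)\tau^2\ge(1-1/R)^5\theta^2\ge\theta^2-5/R$.
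\end{proof}

The next lemma allows a small error, which we will need in Section~\ref{sec:robust}.

\begin{lemma}\label{lem:flat}
Suppose that the constraint system has value at most $\delta_R$. Let $m\in[-1,1]^n$, and suppose that some $v\in W$ has $\sum_{x\in A}|m(x)-v(x)|\le|U|/R^2$. Then
\[
D(m)^2\le\E[m]^2+\frac{845d^2}{R}.
\]
\end{lemma}

\begin{proof}
Write $v$ as in~\eqref{eq:form}. If a test has $|T(z)|>2$, then $|v|>2$ at one of the features $(T,\pm1)$, and so $|m-v|>1$ there. Hence at most $|U|/R^2$ tests have this property. Since scopes have size at most $R$, at most $|U|/R$ constraints fail to be clean for $z/2$. In particular some constraint is clean, so $|c|\le2$. Also $|b|=|\E[v\mid A]|\le2$, since $|A|\ge|U|$.

Let $\mathcal E$ be the event that $X=(F,y)$ is ordinary, its constraint is clean for $z/2$, and $2Y-1=y$. Then $\Pr[\mathcal E]\ge1-3/R$. Put $\Xi=m-b-2\theta c\bar Y$. We always have $|\Xi|\le7$.

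On $\mathcal E$ we have $2\bar Y=y$. So $|\Xi|\le5$ and $\Xi=y(F(z)-\theta c)+(m-v)$ there. Together these give $|\Xi|\le|F(z)-\theta c|+\min\{|m-v|,5\}$, and hence
\[
\Xi^2\le2(F(z)-\theta c)^2+10|m-v|\qquad\text{on }\mathcal E .
\]
Over the ordinary rows of a constraint $u$, the value $F(z)$ has mean $\theta c$ and variance $(1-\theta^2)\|z_u\|_2^2$. Applying Lemma~\ref{lem:tests}(iii) to $z/2$ yields
\[
\E[\Xi^2]\le2\cdot4\cdot\frac{86d^2}{R}+\frac{10}{R}+49\cdot\frac3R\le\frac{845d^2}{R}.
\]
Finally, $\E[\bar Y]=0$, so the minimum of $\E[(m-b'-t\bar Y)^2]$ over $b',t\in\R$ is $D(m)^2-\E[m]^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Pad the formula so that its size $N$ is large, and apply Theorem~\ref{thm:pcp}(a). Let $R$ be the least power of two with $R\ge\max\{32,\log N\}$. Then $2^{-\sqrt{\log N}}\le\delta_R$. The instance is built in polynomial time and has $N\le2^R\le n\le N^{O(1)}$. In particular $1/R=O(1/\log n)$. Lemma~\ref{lem:complete} gives the bound $\gamma\le\theta^2$ and part (i).

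For (ii), let $g$ be a constructible refinement with $G=G(g)>0$. Signals in $B$ have correction $0$, so $m_g\in W$. By Lemma~\ref{lem:span}, a signal in $A$ satisfies $v_s\le2\E[v_s]/\lambda(A)\le3\E[v_s]$. Therefore
\[
\|m_g\|_\infty\le3\sum\nolimits_s|\Delta_s|\,\E[v_s]=3\,\E|\Delta|\le3\sqrt G .
\]
Apply Lemma~\ref{lem:flat} with $m=v=m_g/(3\sqrt G)$, which has mean zero. With Lemma~\ref{lem:identity}, this gives
\[
\rho(g)-\gamma(g)=\frac{D(m_g)^2}{G}\le\frac{9\cdot845d^2}{R}=O\Bigl(\frac1{\log n}\Bigr).\qedhere
\]
\end{proof}

\begin{remark}
\citet{TZa} ask for an \emph{undominated} refinement. Part (ii) covers these as a special case. In part (i), their algorithm can be applied to $g^\star$ to give an undominated refinement of it. Since $g^\star$ is optimal, this further step has zero gain and changes no numerical prediction. So their problem has a solution with $\rho=1$ on these instances, and the obstacle is only to find one.
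\end{remark}

\subsection{$\NP$-Hardness for Approximately Calibrated Outputs}\label{sec:robust}

We now drop the requirement that the signal vectors lie in $V$. Call $q'\in[0,1]^n$ \emph{consistent} if all the inputs, with their given predictions, are calibrated under $q'$. Equivalently, $\E[v(q'-q)]=0$ for all $v\in V$. A refinement is \emph{$\eps$-calibrated} if
\[
\sum\nolimits_s\bigl|\E[v_s(q'-p_s)]\bigr|\le\eps\qquad\text{for every consistent }q'.
\]
We keep the definitions of $G$, $\gamma$ and $\rho$. Taking $q'=q$ shows that
\begin{equation}\label{eq:approx}
|\E[m_g]|\le\eps,\qquad|\E[m_g\bar Y]-G(g)|\le\eps .
\end{equation}
In particular, $G(g)$ is within $2\eps$ of the actual decrease in Brier loss.

\begin{theorem}\label{thm:robust}
For every rational $\theta\in(0,1)$ there is a constant $C$ such that, for every sufficiently small fixed $\eps>0$, there is a polynomial-time reduction from \textsc{3Sat} to simple instances with the following properties.
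\begin{enumerate}
\item[(i)] If the formula is satisfiable, then some deterministic constructible refinement has $\theta^2-C/\log(1/\eps)\le\gamma\le\theta^2$.
\item[(ii)] If the formula is unsatisfiable, then every $\eps$-calibrated refinement with $G>0$ has $\gamma(\rho-\gamma)\le C/\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the instance of Section~\ref{sec:exact} with a constant $R$, starting from Theorem~\ref{thm:pcp}(b) with $\delta=\delta_R$. By Lemma~\ref{lem:tests}(iv) and~\eqref{eq:size}, there is a number $K=2^{O(R)}$, depending only on $R$ and $\theta$, that bounds $n/|U|$ and every $|H_e^\pm|$. Let $R$ be the largest power of two with $\eps\le1/(10K^3R^3)$. For small $\eps$ we have $R\ge32$ and $1/R=O(1/\log(1/\eps))$. Lemma~\ref{lem:complete} gives (i).

For (ii), let $g$ be $\eps$-calibrated. We first show that $m_g\one_A$ is close to $V$. Take $\psi\in[-1,1]^n$ orthogonal to $V$. Both $q+\psi/(2R)$ and $q-\psi/(2R)$ are consistent, so $\sum_s|\E[v_s\psi]|\le2R\eps$. The vector $m_g\one_A$ is a combination of the $v_s$ with coefficients in $[-1,1]$. Hence $|\E[m_g\one_A\psi]|\le2R\eps$. By the duality of $\ell_1$ and $\ell_\infty$, some $v\in V$ satisfies
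\[
\mathrm{err}:=\sum\nolimits_x|m_g(x)\one_A(x)-v(x)|\le2R\eps n\le2R\eps K|U| .
\]

Next we move $v$ into $W$. Write it as in~\eqref{eq:general}, and make three changes in order.
\begin{enumerate}
\item Subtract $t\one_B$. The features $\mathrm{zero}_u$ show that $|t|\le\mathrm{err}/|U|$. So afterwards $v$ vanishes at these features, and $\sum_{x\in B}|v(x)|\le(K+1)\,\mathrm{err}$.
\item For each $e$, subtract $v(\mathrm{neg}_e)\one_{H_e^-}$.
\item For each $u$, choose one coordinate $e=(u,a)$ and subtract $v(\mathrm{sum}_u)(\one_{H_e^+}-\one_{H_e^-})$.
\end{enumerate}
Each subtraction in the last two steps sets one value on $B$ to zero and changes no other value on $B$. In total they change $v$ on $A$ by at most $2K(K+1)\,\mathrm{err}$ in $\ell_1$ norm. The resulting vector lies in $W$. On $A$, its $\ell_1$ distance from $m_g$ is at most
\[
5K^2\,\mathrm{err}\le10K^3R\eps|U|\le|U|/R^2 .
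\]

Lemma~\ref{lem:flat} and~\eqref{eq:approx} now give $D(m_g)^2\le\eps^2+O(1/R)$. Since $G\le1$ and $L\ge1/5$,
\[
G\rho=\E[m_g^2]\le D(m_g)^2+\frac{(G+\eps)^2}{L}\le G\gamma+O(1/R).
\]
Dividing by $L$ proves (ii).
\end{proof}

\begin{remark}
As in the original model, calibration here must hold for \emph{every} consistent $q'$. One could instead ask only for approximate calibration under a single fixed $q$, with high probability. If all features have small mass, this can be achieved by drawing one signal per feature and storing it; see \citet{NR} for rounding of this kind. Our lower bounds do not apply to that weaker guarantee.
\end{remark}

\section{An Efficient Algorithm Matching the Lower Bound}

In this section $\lambda$ is arbitrary, and the inputs other than the target may be randomized.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c_0>0$ such that, for every fixed rational $\eta\in(0,1)$, a randomized polynomial-time algorithm outputs a constructible refinement $g$ with $G(g)\ge G^\star-\eta$ and the following property. If some constructible refinement $h$ has $G(h)(\rho(h)-\gamma(h))\ge\eta$, then with probability at least $2/3$,
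\[
G(g)>0\qquad\text{and}\qquad\rho(g)\ge\gamma(g)+\frac{c_0\eta^5}{\log n}.
\]
\end{theorem}

For deterministic $h$, the hypothesis reads $G(h)(1-\gamma(h))\ge\eta$. It holds on all the instances of Corollary~\ref{cor:search} whenever $\eta\le\theta^2(1-\theta^2)/10$.

By Lemma~\ref{lem:identity}, we must make $D(m_g)$ large. For a refinement that splits each cell into two equally likely signals, $m_g$ is quadratic in the split. We linearize it at the split most correlated with the label. We then apply the following special case of a result of \citet{NRT}.

\begin{theorem}[\citealp{NRT}]\label{thm:nrt}
Given a rational subspace $V_0\subseteq\R^n$ and a rational positive semidefinite quadratic form on it, a randomized polynomial-time algorithm returns a point of $V_0\cap[-1,1]^n$ whose value, with probability at least $2/3$, is $\Omega(1/\log n)$ times the maximum over that set.
\end{theorem}

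\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Step 1: a refinement with near-optimal gain.}
Take a grid in $[0,1]$ that contains both endpoints and has spacing at most $\eta$. For each cell $A$ of $f$ and each grid point $t$, introduce a nonnegative vector $v_{A,t}\in V$. Minimize $\sum_{A,t}\E[v_{A,t}(Y-t)^2]$ subject to $\sum_tv_{A,t}=\one_A$ for every $A$. This is a linear program, and its coefficients can be computed from the inputs.

Rounding the predictions of an arbitrary constructible refinement to the grid shows that the optimum is at most $L-G^\star+\eta^2/4$. Attaching calibrated predictions to the nonzero vectors of an optimal solution can only lower the loss. This gives a constructible refinement $g_1$ with $G(g_1)\ge G^\star-\eta/2$.

\smallskip
\emph{Step 2: a refinement with large $D$.}
Let $V_0$ be the space of vectors $v$ such that $v\one_A\in V$ and $\E[v\mid A]=0$ for every cell $A$. Let $\mathcal K=V_0\cap[-1,1]^n$, and put $\kappa_A(v)=\E[vY\mid A]$. For $v\in\mathcal K$, let $g[v]$ be the constructible refinement with signal vectors $\one_A(1\pm v)/2$. Its corrections on $A$ are $\pm\kappa_A(v)$, so
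\[
m_{g[v]}=\kappa_A(v)\,v\quad\text{on }A .
\]
The set $\mathcal K$ is a product over the cells. So linear programming finds one $v^\circ\in\mathcal K$ that maximizes every $\kappa_A$. Write $\kappa_A^\circ=\kappa_A(v^\circ)$. Define a linear map $\Phi$ on $V_0$ by letting $\Phi w=\kappa_A^\circ w+\kappa_A(w)v^\circ$ on each cell $A$. For $w\in\mathcal K$,
\begin{equation}\label{eq:polar}
m_{g[(v^\circ+w)/2]}-m_{g[(v^\circ-w)/2]}=\tfrac12\Phi w .
\end{equation}

We claim that, if $h$ is as in the theorem, then some $w^\star\in\mathcal K$ has $D(\Phi w^\star)\ge\eta^{3/2}/12$. The vector $m=m_h$ lies in $\mathcal K$ and has $D(m)\ge\sqrt\eta$. Writing $\Delta$ for the correction of $h$, calibration gives
\[
\E[m^2\mid A]\le\E[\Delta^2\mid A]=\kappa_A(m)\le\kappa_A^\circ .
\]
On cells with $\kappa_A^\circ<\eta/4$, set $w^\star=0$. On the other cells, set
\[
w^\star=\frac{\eta}{6\kappa_A^\circ}\Bigl(m-\frac{\kappa_A(m)}{2\kappa_A^\circ}\,v^\circ\Bigr).
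\]
Then $|w^\star|\le\frac23\cdot\frac32=1$, so $w^\star\in\mathcal K$. On cells of the second kind, $\Phi w^\star=\eta m/6$. On cells of the first kind, $\Phi w^\star=0$ and $\E[m^2\mid A]<\eta/4$. Since $D(v)^2\le\E[v^2]$ for every $v$, the triangle inequality gives
\[
D(\Phi w^\star)\ge\frac\eta6\Bigl(\sqrt\eta-\frac{\sqrt\eta}2\Bigr)=\frac{\eta^{3/2}}{12},
\]
as claimed.

Apply Theorem~\ref{thm:nrt} to the form $w\mapsto D(\Phi w)^2$, and let $w$ be the output. Of the two refinements in~\eqref{eq:polar}, let $g_2$ be the one whose mean correction has the larger $D$. Then $D(m_{g_2})\ge D(\Phi w)/4$. So if $h$ exists, then $D(m_{g_2})^2=\Omega(\eta^3/\log n)$ with probability at least $2/3$.

\smallskip
\emph{Step 3: mixing the two.}
Let $g_3$ run $g_2$ with probability $\eta$ and $g_1$ otherwise, keeping their signals distinct. It is a constructible refinement. Since $G(g_1)\le1/4$, we have $G(g_3)\ge(1-\eta)G(g_1)\ge G^\star-\eta$. Also $m_{g_3}=(1-\eta)m_{g_1}+\eta m_{g_2}$, so
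\[
D(m_{g_1})+D(m_{g_3})\ge\eta\,D(m_{g_2}).
\]
Output the $g\in\{g_1,g_3\}$ with the larger $D(m_g)$. When Step 2 succeeds, $D(m_g)^2=\Omega(\eta^5/\log n)$. Then $m_g\ne0$, so $G(g)>0$, and Lemma~\ref{lem:identity} gives $\rho(g)-\gamma(g)\ge D(m_g)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brieden(2002)]{Br}
A.~Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete \& Computational Geometry}, 28, 2002.

\bibitem[Charikar et~al.(2002)]{CCF}
M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem[Dinur et~al.(2011)]{DFKRS}
I.~Dinur, E.~Fischer, G.~Kindler, R.~Raz, and S.~Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. \emph{Computational Complexity}, 20, 2011.

\bibitem[Dinur et~al.(2015)]{DHK}
I.~Dinur, P.~Harsha, and G.~Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In \emph{STOC}, 2015. arXiv:1505.06362.

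\bibitem[Feige(1998)]{Fe}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45, 1998.

\bibitem[Lu et~al.(2026)]{LNR}
J.~Lu, G.~Noarov, and A.~Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

\bibitem[Montgomery-Smith(1990)]{MS}
S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the AMS}, 109, 1990.

\bibitem[Naor and Naor(1993)]{NN}
J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM Journal on Computing}, 22, 1993.

\bibitem[Nemirovski et~al.(1999)]{NRT}
A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Mathematical Programming}, 86, 1999.

\bibitem[Noarov and Roth(2026)]{NR}
G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

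\bibitem[Raz(1998)]{Raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem[Spearman(1904)]{Sp}
C.~Spearman. The proof and measurement of association between two things. \emph{American Journal of Psychology}, 15, 1904.

\bibitem[Tang and Zhang(2026a)]{TZa}
W.~Tang and H.~Zhang. Refinement as a service: Algorithmic predictor refinement. In \emph{NeurIPS}, 2026. arXiv:2610.11415.

\bibitem[Tang and Zhang(2026b)]{TZb}
W.~Tang and H.~Zhang. Algorithmic expert aggregation. arXiv:2607.08744, 2026.

\bibitem[Varadarajan et~al.(2007)]{VVYZ}
K.~Varadarajan, S.~Venkatesh, Y.~Ye, and J.~Zhang. Approximating the radii of point sets. \emph{SIAM Journal on Computing}, 36, 2007.

\end{thebibliography}

\appendix

\section{Proof Deferred from Section~\ref{sec:hard}}\label{app:tests}

We prove Lemma~\ref{lem:tests}. Put $Q=|\Sigma|^d$. For a position $i\in[d]$ and a variable, the corresponding \emph{class} is the set of constraints that have this variable in position $i$. For each $i$, the nonempty classes partition $U$.

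\subsection{The Tests}

Besides the tests $\sum_az_u(a)$ required by (i), we use two kinds. Local tests control the small coefficients of a block, and group tests control the large ones.

\xhdr{Local tests}
Fix a family of pairwise independent uniform maps $\pi:\Sigma^d\to[R]$, and a family of four-wise independent uniform signs $\sigma:\Sigma^d\to\{\pm1\}$. Polynomials of degree at most one and three over a field of characteristic two give such families of size $\mathrm{poly}(Q,R)$. For every $u$, $\pi$, $\sigma$ and $\chi\in\{\pm1\}^R$, include the test
\[
\sum\nolimits_{a\in\Sigma_u}\chi_{\pi(a)}\,\sigma(a)\,z_u(a),
\]
with scope $\{u\}$.

\xhdr{Group tests}
Fix a nonempty class $\mathcal C$ at position $i$, and number its members from $0$. Choose a prime $p$ between $\max\{|\mathcal C|,4R^3\}$ and twice that number. For each pair $(j_0,j_1)$ of residues modulo $p$, form the list of $4R^3$ members with numbers
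\[
\bigl((j_0+jj_1)\bmod p\bigr)\bmod|\mathcal C|,\qquad j=0,\dots,4R^3-1 .
\]
In a uniformly random list the entries are pairwise independent. Each entry equals any given member with probability between $1/(2|\mathcal C|)$ and $2/|\mathcal C|$.

Take any such list, any power of two $r$ with $1\le r\le R^{2/3}$, and any distinct constraints $u_1,\dots,u_r$ from the list. A string of $|\Sigma|\log r+rQ$ bits describes a selector $J:\Sigma\to[r]$ and signs $\sigma_{j,a}$ for $j\in[r]$ and $a\in\Sigma^d$. It defines the test
\begin{equation}\label{eq:group}
T(z)=\sum_{j=1}^r\ \sum_{a\in\Sigma_{u_j}:\,J(a_i)=j}\sigma_{j,a}\,z_{u_j}(a),
\end{equation}
with scope $\{u_1,\dots,u_r\}$. We include these tests for all strings in an $\eps_0$-biased multiset, where $\eps_0=4^{-R}/(1+RQ)$. This is a multiset on which every nonconstant parity, viewed as a $\pm1$ function, has mean at most $\eps_0$ in absolute value. One can be built in time polynomial in the string length and $1/\eps_0$ \citep{NN}.

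\xhdr{Size and completeness}
For each list and each $r$ there are at most $(4R^3)^{R^{2/3}}=2^{O(R)}$ choices of $u_1,\dots,u_r$. So a class $\mathcal C$ contributes $\mathrm{poly}(|\mathcal C|,Q,2^R)$ tests. Each constraint belongs to $d$ classes. This proves the running time and (iv). The local tests alone number at least $2^R$.

Let $z$ encode a satisfying assignment. A sum test or local test has exactly one nonzero term at $z$. In a group test, all of $u_1,\dots,u_r$ have the same symbol $\beta$ in position $i$. So the only nonzero term is the one with $j=J(\beta)$. This proves (ii).

\subsection{Soundness}

It remains to prove (iii). Fix $z$. If $u$ is clean, averaging the square of a local test over $\sigma$ shows that $\|z_u\|_2\le1$.

For clean $u$, let $\Lambda_u$ consist of the $R$ tuples with the largest $|z_u(a)|$, or of all accepted tuples if there are fewer. For other $u$, let $\Lambda_u=\emptyset$. Call a symbol $\beta$ \emph{popular} in a class $\mathcal C$ at position $i$ if at least $R^{-8}|\mathcal C|$ members $u$ have some $a\in\Lambda_u$ with $a_i=\beta$. A class has at most $R^9$ popular symbols. Let $\Lambda_u^i$ be the set of $a\in\Lambda_u$ for which $a_i$ is not popular in the class of $u$ at position $i$.

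\xhdr{Step 1: large coefficients usually involve an unpopular symbol}
Each variable has at most $dR^9$ symbols that are popular in one of its classes. Assign it one of these uniformly and independently, or an arbitrary symbol if there are none. If $\Lambda_u\ne\bigcup_i\Lambda_u^i$, then some accepted tuple of $u$ has only popular symbols. In that case $u$ is satisfied with probability at least $(dR^9)^{-d}$. The value of the system is at most $\delta_R$, so
\begin{equation}\label{eq:cover}
\Lambda_u=\bigcup\nolimits_{i}\Lambda_u^i
\end{equation}
for all but a $1/R$ fraction of the constraints.

\xhdr{Step 2: group tests bound the coefficients with unpopular symbols}
Fix $i\in[d]$ and $\ell\in[R]$. Let $r$ be the largest power of two with $r\le(R/\ell)^{2/3}$. Call $u$ \emph{$(i,\ell)$-heavy} if some set of at most $\ell$ tuples in $\Lambda_u^i$ has $\sum|z_u(a)|>2/r$. We claim that less than an $R^{-2}$ fraction of each class $\mathcal C$ at position $i$ is $(i,\ell)$-heavy.

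Suppose otherwise, and take a random list for $\mathcal C$. The number of heavy entries has mean at least $4R^3/(2R^2)=2R$, and its variance is at most its mean. By Chebyshev's inequality, it is below $R$ with probability at most $2/R$.

Say that $u,u'\in\mathcal C$ \emph{conflict} if $a_i=a'_i$ for some $a\in\Lambda_u^i$ and $a'\in\Lambda_{u'}^i$. These symbols are unpopular, so each $u$ conflicts with at most $R^{-7}|\mathcal C|$ members. The list has at most $8R^6$ pairs of entries. Hence some pair conflicts with probability at most $8R^6\cdot2R^{-7}=16/R$.

Since $18/R<1$, some list contains $r\le R$ heavy entries $u_1,\dots,u_r$ with no conflicting pair. They are distinct, because a heavy constraint conflicts with itself. They are also clean. Let $I_j\subseteq\Lambda^i_{u_j}$ be a set witnessing that $u_j$ is heavy.

Consider the tests~\eqref{eq:group} for $u_1,\dots,u_r$. Let $\mathcal E$ be the event that $J(a_i)=j$ and $\sigma_{j,a}=\operatorname{sign}z_{u_j}(a)$ for all $j$ and all $a\in I_j$, where $\operatorname{sign}0=1$. These requirements are compatible because there are no conflicts. They fix $t$ bits, where
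\[
t\le r\ell(1+\log r)\le R\,\frac{1+\log r}{\sqrt r}\le2R .
\]
For a uniformly random string, all the other signs remain unbiased given $\mathcal E$. Therefore
\[
\E\bigl[\one_{\mathcal E}\,(T(z)-1)\bigr]=2^{-t}\Bigl(\sum_{j}\sum_{a\in I_j}|z_{u_j}(a)|-1\Bigr)>2^{-t}\ge4^{-R}.
\]
As a function of the string, $\one_{\mathcal E}(T(z)-1)$ is a sum of at most $1+RQ$ terms. Each nonzero term is the product of a scalar in $[-1,1]$, a parity, and the indicator of a subcube. The absolute values of the Fourier coefficients of such a term sum to at most $1$. Passing to the $\eps_0$-biased multiset thus changes the expectation by at most $\eps_0(1+RQ)=4^{-R}$, and it stays positive. So some included test has $T(z)>1$. This contradicts the fact that $u_1$ is clean, and proves the claim.

By a union bound over $i$ and $\ell$, at most a $d/R$ fraction of the constraints are heavy for some pair $(i,\ell)$. For any other $u$ and any $i$, the $\ell$ largest magnitudes in $\Lambda_u^i$ sum to at most $2/r\le4(\ell/R)^{2/3}$. So the $\ell$-th largest is at most $4\ell^{-1/3}R^{-2/3}$. For $\ell=R$ we have $r=1$. Hence
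\begin{equation}\label{eq:head}
\sum_{a\in\Lambda_u^i}z_u(a)^2\le16R^{-4/3}\sum_{\ell=1}^R\ell^{-2/3}\le\frac{48}{R},
\qquad
\sum_{a\in\Lambda_u^i}|z_u(a)|\le2 .
\end{equation}

\xhdr{Step 3: local tests bound the remaining coefficients}
Let $u$ be clean and satisfy~\eqref{eq:cover} and~\eqref{eq:head}. The restriction of $z_u$ to $\Lambda_u$ has squared $\ell_2$ norm at most $48d/R$ and $\ell_1$ norm at most $2d$. Let $\tilde z$ be the rest of $z_u$. Either $\tilde z=0$ or $\Lambda_u$ holds the $R$ largest entries, so $\|\tilde z\|_\infty\le2d/R$. Put $\nu^2=\|\tilde z\|_2^2/R$.

Draw $\pi$ and $\sigma$ independently from their families, and put $\xi_j=\sum_{a:\pi(a)=j}\sigma(a)\tilde z(a)$ for $j\in[R]$. Maximizing the local test over $\chi$, and then removing the entries in $\Lambda_u$, gives
\[
\sum\nolimits_{j}|\xi_j|\le1+2d\le3d .
\]
The independence properties give $\E[\xi_j^2]=\nu^2$ and $\E[\xi_j^4]\le\|\tilde z\|_\infty^2\nu^2+3\nu^4$. If $\nu\ge2d/R$, the fourth moment is at most $4\nu^4$, and H\"older's inequality gives
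\[
\E|\xi_j|\ge\frac{\E[\xi_j^2]^{3/2}}{\E[\xi_j^4]^{1/2}}\ge\frac\nu2 .
\]
Then $R\nu/2\le3d$. So $\nu\le6d/R$ in either case, and $\|\tilde z\|_2^2\le36d^2/R$.

\xhdr{Conclusion}
At most a $(d+1)/R$ fraction of the constraints violate~\eqref{eq:cover} or~\eqref{eq:head}, and the clean ones among them have $\|z_u\|_2^2\le1$. Therefore
\[
\frac1{|U|}\sum_{u\text{ clean}}\|z_u\|_2^2\le\frac{48d+36d^2+d+1}{R}\le\frac{86d^2}{R}.
\]
This proves (iii) and completes the proof of Lemma~\ref{lem:tests}.\qed

\end{document}
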